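# RECONSTRUCTION–GENERATION REVERSAL DOES NOT REQUIRE A PACKING: A SHORT PROOF OF THE FINITE-SAMPLE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tokenizer that reconstructs images better can be harder to generate from. Anonymous (2027) explain this by a minimax theorem: learning a well-conditioned $d$-dimensional Gaussian latent from $n$ samples costs order $\min\{d,d^2/n\}$ in squared Wasserstein distance, and this cost passes to image space. Their lower bound combines a random-matrix norm estimate, a coding construction, a relative-entropy bound, and Fano's inequality. We replace all four by one integration by parts. The prior is uniform on an operator-norm ball, and the key observation is that $H-AHA$ is tangent to the unit ball at a boundary point $A$. One prior covers every sample size, and no dimension needs separate treatment. We prove the whole theorem, including arbitrary distribution-valued estimators and the image-space reversal. The proof also gives explicit constants and the sharp dependence on the radius of the covariance class.

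## 1 INTRODUCTION

In a two-stage image generator, a tokenizer maps images to latents and a second model learns the latent distribution. A wider latent can lower the reconstruction error, but leaves the second model more to estimate. Anonymous (2027) quantify this trade-off in their Theorem 3, the finite-sample law and reconstruction–generation reversal. We regard it as their main theorem, because it shows that better reconstruction can force a larger worst-case generation error whichever learner is used. Their other results concern reparameterization, particular learners, and design objectives, and are not our subject.

The difficult part is the lower bound. A hard family of covariances must vary in order $d^2$ directions while staying inside an operator-norm ball. Independent perturbations of the entries supply the directions, but then random-matrix theory is needed to control the norm. This suggests a question: *can the constraint set itself serve as the hard family?*

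We show that it can. Draw a symmetric matrix $A$ uniformly from the operator-norm unit ball, and observe $n$ Gaussian samples with covariance $I+\rho A/2$. The divergence theorem shows that the Bayes mean squared error $e$ for $A$ satisfies

$$\frac d3\le e+\rho\sqrt{ne}.$$

One of the two terms on the right must be at least $d/6$. These alternatives are the two branches of the minimax rate.

This note makes two contributions. (1) **A lower bound from one identity.** We apply one integration-by-parts formula to two estimators, zero and the posterior mean. Apart from basic probability, linear algebra, and the triangle inequality for $W_2$, the only external result used is the divergence theorem. (2) **The full theorem with explicit constants.** We obtain the rate $\min\{\rho^2d,d^2/n\}$ up to universal factors, for all $n,d\ge1$ and $0<\rho<1$.

## 2 RELATED WORK

**Packing arguments.** Anonymous (2027, Appendix D) apply Fano's inequality to a Varshamov–Gilbert family of sign matrices with controlled operator norm. Devroye et al. (2020) use sign matrices for Gaussian estimation in total variation. They avoid random-matrix estimates by bounding the operator norm by the Frobenius norm. This confines their construction to $n\gtrsim d^2$, which suffices for their loss but not for the present one.

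**Bayesian Cramér–Rao bounds.** Integration by parts in the parameter, followed by Cauchy–Schwarz, is the method of van Trees (1968). Weighted versions appear in Bobrovsky et al. (1987) and Gill & Levit (1995). Young (2026) uses a scalar weight to allow priors that do not vanish on the boundary. For $d=1$, our identity is the one behind his inequality, with weight $1-a^2$.

The closest high-dimensional argument we know is that of Wahl (2021), who proves lower bounds for principal subspaces under the Haar prior. Taking two distinct eigenvalues in his result gives a Frobenius bound of the required order for $d\ge2$. His proof reduces to equivariant estimators and establishes a Cramér–Rao inequality on the orthogonal group. Ours takes place in a vector space and includes $d=1$.

**Priors on matrices.** For private covariance estimation, Narayanan (2023) uses an inverse Wishart prior, and Portella & Harvey (2024) use the Stein–Haff integration-by-parts identity. Priors of Wishart type leave the well-conditioned class, so they require eigenvalue tail bounds. For quantum tomography, Nayak & Zhou (2026) apply van Trees to a Gaussian prior smoothly truncated to an operator-norm ball. Our prior needs no tail bound or truncation.

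**Geometry of the matrix ball.** The operator $H\mapsto H-AHA$ is classical. Up to an affine change of variables, it is the diffusion coefficient of the matrix Jacobi process (Doumerc, 2005), and its tangency is an instance of the boundary condition studied by Bakry et al. (2021). Integration by parts is also an established way to compute moments on matrix balls (König et al., 1998; Radke & Vritsiou, 2020). Our contribution is to use this operator as the van Trees weight, so that the same identity shows both that the prior is spread out and that the data cannot resolve it. The coupling bounds, posterior resampling, and decoder argument are standard, and we include their proofs.

## 3 PROBLEM SETUP AND MINIMAX RISKS

We keep the setting of Anonymous (2027). For integers $n,d\ge1$ and $0<\rho<1$, write

$$\mathcal C_d(\rho)=\{\Sigma:(1-\rho)I\preceq\Sigma\preceq(1+\rho)I\},\qquad P_\Sigma=\mathcal N(0,\Sigma).$$

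An estimator is any measurable map $\widehat Q$ from the sample $S=(Z_1,\dots,Z_n)\sim P_\Sigma^{\otimes n}$ to the distributions on $\mathbb R^d$ with finite second moment. The latent minimax risk is

$$\mathfrak R_{n,d}(\rho)=\inf_{\widehat Q}\sup_{\Sigma\in\mathcal C_d(\rho)}\mathbb E_\Sigma W_2^2\big(P_\Sigma,\widehat Q(S)\big).$$

A tokenizer family assigns to each $\Sigma\in\mathcal C_d(\rho)$ an image law $P_{X,\Sigma}$, with latent law $P_\Sigma$, and a decoder $D_\Sigma$. Its reconstruction error and image-space risk are

$$\delta_d=\sup_{\Sigma}W_2(P_{X,\Sigma},D_{\Sigma\#}P_\Sigma),\qquad
\mathfrak R^{\rm img}_{n,d}=\inf_{\widehat Q}\sup_{\Sigma}\mathbb E_\Sigma W_2^2\big(P_{X,\Sigma},D_{\Sigma\#}\widehat Q(S)\big).$$

The decoders are assumed uniformly bi-Lipschitz on the supports of the latent laws involved, with constants $0<m_d\le L_d<\infty$. Since $P_\Sigma$ has full support, this means

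$$m_d\|z-z'\|_2\le\|D_\Sigma(z)-D_\Sigma(z')\|_2\le L_d\|z-z'\|_2\qquad(z,z'\in\mathbb R^d).\tag{1}$$

Finally, $\mathbb S_d$ denotes the Euclidean space of symmetric $d\times d$ matrices, with inner product $\langle H,H'\rangle=\operatorname{tr}(HH')$ and norm $\|\cdot\|_F$. Gradients, divergences, and volumes refer to this space. Its operator-norm unit ball is

$$K=\{A\in\mathbb S_d:-I\preceq A\preceq I\}.$$

## 4 THE FINITE-SAMPLE LAW FOLLOWS FROM ONE IDENTITY

### 4.1 Minimax Limits and Reversal

**Theorem 1 (Finite-sample law and reversal, with explicit constants).** *For all $n,d\ge1$ and $0<\rho<1$,*

$$\frac1{1728}\min\Big\{\rho^2d,\frac{d^2}n\Big\}\le\mathfrak R_{n,d}(\rho)\le4\min\Big\{\rho^2d,\frac{d^2}n\Big\}.\tag{2}$$

*In particular, with $\psi_n(d)=\min\{d,d^2/n\}$, $c_\rho=\rho^2/1728$, and $C_\rho=4$,*

$$c_\rho\psi_n(d)\le\mathfrak R_{n,d}(\rho)\le C_\rho\psi_n(d).\tag{3}$$

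*Every tokenizer family satisfying Eq. 1 obeys*

$$\frac{c_\rho m_d^2}{2}\psi_n(d)-\delta_d^2\le\mathfrak R^{\rm img}_{n,d}\le2\delta_d^2+2C_\rho L_d^2\psi_n(d).\tag{4}$$

*Given two such families with $d_1>d_0$ and $\delta_{d_1}<\delta_{d_0}$, we have $\mathfrak R^{\rm img}_{n,d_1}>\mathfrak R^{\rm img}_{n,d_0}$ whenever the left side of Eq. 4 at $d_1$ is larger than its right side at $d_0$.*

Equations 3 and 4, together with the last assertion, are Theorem 3 of Anonymous (2027). Equation 2 adds the dependence on $\rho$. We have not optimized the numerical constants. Appendix A contains the complete proof.

### 4.2 The Uniform Prior Is Hard at Every Sample Size

The lower bound rests on the following estimate.

**Proposition 2 (Bayes error under the uniform prior).** *Let $A$ be uniform on $K$, set $\Sigma_A=I+\rho A/2$, and draw $S\sim P_{\Sigma_A}^{\otimes n}$ given $A$. Then $e=\mathbb E\|A-\mathbb E[A\mid S]\|_F^2$ satisfies*

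$$\frac d3\le e+\rho\sqrt{ne}.\tag{5}$$

The usual van Trees argument integrates by parts along the estimation error $\Delta$. It needs a prior that vanishes on the boundary and has small Fisher information. We integrate along $\Delta-A\Delta A$. This field has no flux through the boundary of $K$, so the prior can be constant, and its divergence is an explicit quadratic. Neither the volume of $K$ nor the eigenvalue distribution of $A$ is needed.

Table 1 compares the ingredients of the two proofs.

**Table 1: Ingredients of the latent minimax law.**

| Task | Anonymous (2027) | This note |
|---|---|---|
| Stay in the covariance class | Norm bound for random sign matrices | Automatic |
| Show that the family is spread out | Varshamov–Gilbert packing | Eq. 11 at $M=0$ |
| Show that the data cannot resolve it | Gaussian KL bound and Fano's inequality | Eq. 11 at $M=\mathbb E[A\mid S]$ |
| Cover both sample regimes | Perturbation size tuned to $n$ and $d$ | One prior |
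| Compare $W_2$ with covariance error | Bures–Procrustes formula and Lipschitz bound for the matrix square root | Two coupling bounds |
| Attain $d^2/n$ | Projected sample covariance | Sample covariance |

## 5 CONCLUSION

The finite-sample reversal theorem follows from the divergence theorem and second-moment calculations. The operator-norm constraint, which is the main obstacle in a packing proof, enters only through the tangency of $H-AHA$. The argument also shows that the uniform distribution on $\mathcal C_d(\rho/2)$ is least favorable for $\mathcal C_d(\rho)$, up to a universal factor, at all sample sizes simultaneously.

## APPENDIX

## A PROOF OF THE FINITE-SAMPLE LAW

Both bounds use the same moment calculation. For $S\sim P_\Sigma^{\otimes n}$, the vectors $\xi_k=\Sigma^{-1/2}Z_k$ are independent standard Gaussians. The entries of $\Xi=\sum_{k=1}^n(\xi_k\xi_k^\top-I)$ are centered, with variance $2n$ on the diagonal and $n$ off it. Hence

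$$\mathbb E_\Sigma\,\Xi=0,\qquad\mathbb E_\Sigma\|\Xi\|_F^2=nd(d+1).\tag{6}$$

### A.1 Wasserstein Distance and Covariance Error

**Lemma 3 (Two coupling bounds).** *Let $\Sigma\succ0$ and $\Sigma'\succeq0$, and let $\Lambda$ be an upper bound for the eigenvalues of both. Then*

$$\frac{\|\Sigma-\Sigma'\|_F^2}{4\Lambda}\le W_2^2(P_\Sigma,P_{\Sigma'})\le\|\Sigma^{-1/2}(\Sigma-\Sigma')\|_F^2.\tag{7}$$

*Proof.* Put $H=\Sigma-\Sigma'$ and let $(X,Y)$ be any coupling of $P_\Sigma$ and $P_{\Sigma'}$. Both $\mathbb E\|HX\|_2^2$ and $\mathbb E\|HY\|_2^2$ are at most $\Lambda\|H\|_F^2$. By Cauchy–Schwarz,

$$\|H\|_F^2=\mathbb E\big[(X-Y)^\top H(X+Y)\big]\le2\sqrt\Lambda\,\|H\|_F\,\big(\mathbb E\|X-Y\|_2^2\big)^{1/2},$$

which gives the first inequality.

For the second, the coupling $(\Sigma^{1/2}\xi,\Sigma'^{1/2}\xi)$ with $\xi\sim P_I$ has cost $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$. Choose orthonormal eigenbases with $\Sigma u_i=\lambda_iu_i$ and $\Sigma'w_j=\mu_jw_j$. Then

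$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2=\sum_{i,j}(\sqrt{\lambda_i}-\sqrt{\mu_j})^2(u_i^\top w_j)^2\le\sum_{i,j}\frac{(\lambda_i-\mu_j)^2}{\lambda_i}(u_i^\top w_j)^2=\|\Sigma^{-1/2}H\|_F^2.\qquad\square$$

### A.2 Lower Bound by Integration by Parts

For $A\in K$, define a linear map on $\mathbb S_d$ by

$$T_AH=H-AHA,$$

and let $t(A)$ be its trace. If $A$ has orthonormal eigenvectors $u_i$ with eigenvalues $a_i$, the matrices $u_iu_j^\top+u_ju_i^\top$, $i\le j$, form an orthogonal eigenbasis of $T_A$ with eigenvalues $1-a_ia_j\in[0,2]$. Using $a_ia_j\le(a_i^2+a_j^2)/2$ for the trace, we obtain

$$\|T_AH\|_F\le2\|H\|_F,\qquad t(A)=\sum_{i\le j}(1-a_ia_j)\ge\frac{d+1}2\big(d-\|A\|_F^2\big).\tag{8}$$

We use the divergence theorem in the following form. A compact convex set $K$ with nonempty interior has a unique outer unit normal $\nu$ at almost every boundary point, and $\int_K\operatorname{div}F=\int_{\partial K}\langle F,\nu\rangle$ for every vector field $F$ that is $C^1$ near $K$. This is the convex case of the theorem for Lipschitz domains (Evans & Gariepy, 1992).

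**Lemma 4 (Integration by parts on the matrix ball).** *For $M\in\mathbb S_d$ and a real function $f$ that is $C^1$ near $K$,*

$$\int_Kt(A)f(A)\,dA=\int_K\Big[(d+1)\langle A,A-M\rangle f(A)-\big\langle T_A(A-M),\nabla f(A)\big\rangle\Big]dA.\tag{9}$$

*Proof.* Write $\Delta=A-M$ and $V(A)=\Delta-A\Delta A$. If $A\in\partial K$, there is a unit vector $u$ with $Au=\sigma u$ and $\sigma=\pm1$. The functional $\langle\sigma uu^\top,\cdot\rangle$ attains its maximum over $K$ at $A$, so $\sigma uu^\top$ is an outer unit normal there. Moreover,

$$\langle V(A),uu^\top\rangle=u^\top\Delta u-(Au)^\top\Delta(Au)=0.$$

The divergence theorem therefore gives $\int_K\operatorname{div}(fV)=0$.

The derivative of $V$ at $A$ is the map $H\mapsto T_AH-(BH+HB^\top)$, where $B=A\Delta$. In the basis $e_ie_j^\top+e_je_i^\top$, $i\le j$, the map $H\mapsto BH+HB^\top$ has diagonal coefficients $B_{ii}+B_{jj}$. These sum to $(d+1)\operatorname{tr}B$, so

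$$\operatorname{div}V=t(A)-(d+1)\langle A,\Delta\rangle.$$

Substituting into $\operatorname{div}(fV)=f\operatorname{div}V+\langle V,\nabla f\rangle$ proves Eq. 9. $\square$

*Proof of Proposition 2.* Let $p_A$ be the density of $S$ given $A$. Differentiating the Gaussian log-density gives the score

$$G=\nabla_A\log p_A(S)=\frac\rho4\,\Sigma_A^{-1/2}\,\Xi\,\Sigma_A^{-1/2}.$$

Since $\Sigma_A\succeq I/2$, we have $\|G\|_F\le\frac\rho2\|\Xi\|_F$. Equation 6 yields

$$\mathbb E[G\mid A]=0,\qquad\big(\mathbb E\|G\|_F^2\big)^{1/2}\le\frac\rho2(d+1)\sqrt n.\tag{10}$$

Let $M=M(S)\in\mathbb S_d$ be bounded and measurable. For each sample value $s$, apply Lemma 4 with the matrix $M(s)$ and the function $f(A)=p_A(s)/\operatorname{vol}(K)$. Integrating over $s$ gives

$$\boxed{\ \mathbb E\,t(A)=(d+1)\,\mathbb E\langle A,A-M\rangle-\mathbb E\big\langle T_A(A-M),G\big\rangle.\ }\tag{11}$$

Fubini's theorem applies because $A$ and $M$ are bounded and $G$ is integrable.

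First take $M=0$. The last term vanishes because $\mathbb E[G\mid A]=0$, so $\mathbb E\,t(A)=(d+1)\mathbb E\|A\|_F^2$. Averaging the trace bound in Eq. 8 now gives $\mathbb E\,t(A)\ge\frac12d(d+1)-\frac12\mathbb E\,t(A)$, that is,

$$\mathbb E\,t(A)\ge\frac{d(d+1)}3.$$

Next take $M=\mathbb E[A\mid S]$. Then $\mathbb E\langle M,A-M\rangle=0$, so $\mathbb E\langle A,A-M\rangle=e$. Cauchy–Schwarz, with Eqs. 8 and 10, gives

$$\mathbb E\,t(A)\le(d+1)e+2\sqrt e\cdot\frac\rho2(d+1)\sqrt n.$$

Comparing the last two displays proves Eq. 5. $\square$

*Proof of the lower bound in Eq. 2.* One of the two terms on the right of Eq. 5 is at least $d/6$. Consequently,

$$\rho^2e\ge\frac1{36}\min\Big\{\rho^2d,\frac{d^2}n\Big\}.\tag{12}$$

Let $\widehat Q$ be any estimator, and put $R=\mathbb EW_2^2(P_{\Sigma_A},\widehat Q(S))$. Since $\Sigma_A\in\mathcal C_d(\rho)$, the worst-case risk of $\widehat Q$ is at least $R$.

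Given $S$, draw $A'$ from the posterior, independently of $A$. Then $(A',S)$ has the same law as $(A,S)$, and $\mathbb E\|A-A'\|_F^2=2e$. Apply Lemma 3 with $\Lambda=3/2$, followed by the triangle inequality through $\widehat Q(S)$:

$$\frac{\rho^2e}2=\mathbb E\|\Sigma_A-\Sigma_{A'}\|_F^2\le6\,\mathbb EW_2^2(P_{\Sigma_A},P_{\Sigma_{A'}})\le6(2R+2R).$$

Thus $R\ge\rho^2e/48$. Equation 12 completes the proof, since $48\cdot36=1728$. $\square$

### A.3 Upper Bound by the Sample Covariance

*Proof of the upper bound in Eq. 2.* Fix $\Sigma\in\mathcal C_d(\rho)$. By Lemma 3, the constant estimator $P_I$ has loss

$$W_2^2(P_I,P_\Sigma)\le\|I-\Sigma\|_F^2\le\rho^2d.$$

The sample covariance $\widehat\Sigma=n^{-1}\sum_kZ_kZ_k^\top$ satisfies $\Sigma^{-1/2}(\widehat\Sigma-\Sigma)=n^{-1}\Xi\,\Sigma^{1/2}$. Lemma 3 allows $\widehat\Sigma$ to be singular, so Eq. 6 gives

$$\mathbb E_\Sigma W_2^2(P_\Sigma,P_{\widehat\Sigma})\le\frac{1+\rho}{n^2}\,\mathbb E_\Sigma\|\Xi\|_F^2=\frac{(1+\rho)d(d+1)}n\le\frac{4d^2}n.$$

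Use whichever estimator has the smaller bound. $\square$

Equation 3 follows from Eq. 2 because $\rho^2\psi_n(d)\le\min\{\rho^2d,d^2/n\}\le\psi_n(d)$.

### A.4 Image-Space Risk and Reversal

This step follows the argument of Anonymous (2027).

*Proof of Eq. 4 and the reversal.* Fix $\Sigma$ and a latent law $Q$ with finite second moment. Write

$$w=W_2(P_\Sigma,Q),\qquad y=W_2(D_{\Sigma\#}P_\Sigma,D_{\Sigma\#}Q),\qquad x=W_2(P_{X,\Sigma},D_{\Sigma\#}Q).$$

By Eq. 1, $D_\Sigma$ is $L_d$-Lipschitz and has a $1/m_d$-Lipschitz inverse on its image, which is closed. Pushing couplings through these two maps shows that $m_dw\le y\le L_dw$. The triangle inequality gives $|x-y|\le\delta_d$. Hence $m_dw\le x+\delta_d$ and $x\le\delta_d+L_dw$. Squaring and using $(a+b)^2\le2a^2+2b^2$,

$$\frac{m_d^2}2w^2-\delta_d^2\le x^2\le2\delta_d^2+2L_d^2w^2.$$

Set $Q=\widehat Q(S)$. Taking the expectation, the supremum over $\Sigma$, and the infimum over $\widehat Q$ preserves both inequalities:

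$$\frac{m_d^2}2\,\mathfrak R_{n,d}(\rho)-\delta_d^2\le\mathfrak R^{\rm img}_{n,d}\le2\delta_d^2+2L_d^2\,\mathfrak R_{n,d}(\rho).$$

Inserting Eq. 3 proves Eq. 4. Finally, under the hypothesis of the last assertion of Theorem 1,

$$\mathfrak R^{\rm img}_{n,d_1}\ge\frac{c_\rho m_{d_1}^2}2\psi_n(d_1)-\delta_{d_1}^2>2\delta_{d_0}^2+2C_\rho L_{d_0}^2\psi_n(d_0)\ge\mathfrak R^{\rm img}_{n,d_0}.\qquad\square$$
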